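\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The complexity of phaseless polynomial interpolation in finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a polynomial of degree $n$ from $m$ absolute values, each known up to a relative error. For complex polynomials and $m\ge Cn\log 2n$, the best condition number of any nonadaptive method is $\exp\Theta(n^2/m)$, and this order is attained in polynomial time with explicit nodes. Thus order $n^2$ evaluations are necessary and sufficient for stable recovery, although $4n$ exact ones determine the polynomial. With adaption, a nearly linear number suffices. For real polynomials the best condition number is $\exp\Theta(n/\log(m/n))$.
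\end{abstract}

\section{Introduction}

A polynomial of degree at most $n$ is determined by $n+1$ of its values. Many measuring devices, however, record magnitudes only. This leads to \emph{phaseless interpolation}: given $|p(x_1)|,\dots,|p(x_m)|$, find $p$ up to a unimodular factor. Przyby{\l}ek and Siedlecki \cite{PS} solved this problem in polynomial time from $2n+1$ evaluations in the real case and from $(2n+1)^2$ evaluations in the complex case. They asked how many evaluations a polynomial-time solution needs, and returned to this question for rational coefficients in \cite{PS2}. For complex polynomials the quadratic count looks wasteful, since by a theorem of Bodmann and Hammen \cite{BH} suitable $4n$ evaluations already determine $p$.

These counts assume exact data. Under additive noise, phase retrieval of holomorphic functions is exponentially ill-conditioned \cite{AG}, and the positive results have constants that depend on the function \cite{ADGY,GR}. The stability theorem in \cite{BH} needs measurements involving $p'$ and a lower bound for $|p|$ on a circle. The recent sampling inequality in \cite{DGLT} covers all polynomials, with a loss exponential in the degree.

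In this paper we consider the question of \cite{PS} for data with a bounded \emph{relative} error, such as floating-point numbers or intensities recorded on a logarithmic scale. Let $\kappa_\K(n,m)$ be the smallest factor by which a method using $m$ fixed nodes from $\K$ amplifies this error in the worst case. We prove that, up to absolute constant factors,
\begin{align*}
\kappa_\C(n,m)&=\exp\Theta\big(n^2/m\big)&&\text{for } m\ge Cn\log 2n,\\
\kappa_\R(n,m)&=\exp\Theta\big(n/\log(m/n)\big)&&\text{for } m\ge Cn.
\end{align*}
The complex upper bound comes with explicit nodes and a polynomial-time algorithm. So the quadratic count of \cite{PS} has exactly the right order for stable recovery: $O(n^2)$ evaluations recover \emph{every} complex polynomial with the loss of a bounded number of digits, and $o(n^2)$ nonadaptive evaluations cannot do so. At a fixed precision, adaption lowers the count to $O(n\log^2n)$. The real problem, which is the easier one for exact data, needs exponentially many fixed nodes to be stable.

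Our algorithm maximizes, in effect, the value at one node subject to upper bounds at the others. It is a variant of the PhaseMax relaxation, which was introduced and analyzed for random measurement vectors in \cite{BR,GS}. Our analysis is deterministic. Its main ingredient is a Harnack inequality for rational functions whose real part is nonnegative on a finite set (Theorem~\ref{t:harnack}).

Section~\ref{s:frame} fixes the model. Section~\ref{s:real} treats real polynomials and Section~\ref{s:complex} complex ones. Section~\ref{s:end} lists what remains open.

\section{Computational framework and problem statement}\label{s:frame}

Let $n\ge1$, let $\K$ be $\R$ or $\C$, and let $\K_n[x]$ be the space of polynomials of degree at most $n$. As in \cite{PS}, they may be evaluated at points of $\K$, and running time is counted on a real Blum--Shub--Smale machine with $\sqrt{\cdot}$ and $\sin$. Our lower bounds hold for arbitrary maps, computable or not. The letters $c,C$ denote positive absolute constants that may change from line to line, and $D(z,r)$ is a closed disc.

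For $p\in\K_n[x]$ put
$$|p|_*(x)=\frac{|p(x)|}{(1+|x|^2)^{n/2}},\qquad \|p\|=\max_{\K\cup\{\infty\}}|p|_*,\qquad \dist(p,q)=\min_{u\in\K,\,|u|=1}\|p-uq\|.$$
Thus $\|p\|$ is the maximum of the associated binary form on the unit sphere of $\K^2$. Over $\C$ it is within a factor $\sqrt{n+1}$ of the Bombieri--Weyl norm. Unitary changes of the two variables preserve the norm and rotate the circle or sphere $\K\cup\{\infty\}$. In lower bounds we may therefore rotate the nodes freely.

Following \cite{Pla}, we take the noise to be bounded and adversarial. A \emph{phaseless evaluation with noise} $\delta\in(0,1]$ at $x$ returns any $y$ with
$$e^{-\delta}|p(x)|\le y\le e^{\delta}|p(x)|.$$
An information operator $N$ makes such evaluations, either at fixed nodes (\emph{nonadaptive}) or at nodes depending on earlier answers (\emph{adaptive}). An algorithm $\phi$, which may know $\delta$, maps the answers $\bar y$ to a polynomial. The \emph{error} of $(N,\phi)$ is the supremum of $\dist(\phi(\bar y),p)/\|p\|$ over all $p\ne0$ and all possible answers. Let $\err_\K(n,m,\delta)$ be the infimum of the errors of nonadaptive solutions with at most $m$ nodes, and let
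$$\kappa_\K(n,m)=\sup_{0<\delta\le1}\err_\K(n,m,\delta)/\delta .$$

The zero algorithm has error $1$. If $e^{-2\delta}|p|\le|q|\le e^{2\delta}|p|$ at all nodes, then $p$ and $q$ can produce the same answers, so the error is at least
\begin{equation}\label{e:pair}
\frac{\dist(p,q)}{2\max(\|p\|,\|q\|)}.
\end{equation}
Taking $q=e^{2\delta}p$ gives $\err_\K(n,m,\delta)\ge\delta/3$.

\begin{example}
It is essential that the noise is relative to each value. For $p=1+x^n$ and $q=1-x^n$ we have $\|p\|,\|q\|\in[1,2]$ and $\dist(p,q)\ge1$, while $\big||p|_*-|q|_*\big|\le2^{1-n/2}$ everywhere. Under additive noise in $|p|_*$, no number of evaluations gives a subexponential condition number.
\end{example}

\section{Real polynomials}\label{s:real}

The lower bound below combines the familiar pairs $a\pm b$ of \cite{BCE} with Newman's product \cite{New}. The upper bound is an energy argument of the kind used for Zolotarev problems \cite{Gon}.

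\begin{theorem}\label{t:real}
If $m\ge Cn$, then
$$c\exp\Big(\frac{cn}{\log(m/n)}\Big)\le\kappa_\R(n,m)\le4\exp\Big(\frac{Cn}{\log(m/n)}\Big).$$
\end{theorem}

\begin{proof}
Identify $\R\cup\{\infty\}$ with the unit circle by $x\mapsto(1+ix)/(1-ix)$, and normalize its length to $1$.

\emph{Lower bound.} Let $w=n/(8m)$. The set $\{|x|<w\}\cup\{|x|>1/w\}$ has length at most $2w$. Averaging over rotations, we may assume that it contains only $k\le n/4$ nodes $x_1,\dots,x_k$ and that no node is $\infty$. Put $J=\lceil\log_2(1/w)\rceil$, $\ell=\lfloor n/(4J+2)\rfloor$, and
$$a(x)=\prod_{i=1}^k(x^2-x_i^2)\prod_{|j|\le J}(x+2^j)^\ell,\qquad b(x)=a(-x).$$
Then $a,b\in\R_n[x]$ and $\|a\|=\|b\|$. For $w\le x\le1/w$ all the ratios $|x-2^j|/(x+2^j)$ are at most $1$, and one of them is at most $1/3$. Hence $\min(|a|,|b|)\le3^{-\ell}\max(|a|,|b|)$ at every node. If $\ell\ge1$, then \eqref{e:pair} applies to $a+b$ and $a-b$ with $\delta=2\cdot3^{-\ell}$ and gives an error of at least $1/2$. So $\kappa_\R\ge3^\ell/4$, and this also holds for $\ell=0$.

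\emph{Upper bound.} Take $m$ finite nodes equally spaced on the circle, and let $B=C_1n/\log(m/n)$ with a large constant $C_1\ge1$. We claim that whenever $\|a\|=\|b\|=1$, some node satisfies
\begin{equation}\label{e:node}
ab\ne0\quad\text{and}\quad e^{-B}\le|a/b|\le e^B.
\end{equation}

Suppose not. Then $a/b$ is not constant. Let $v$ be $\log|a/b|$ truncated to $[-B,B]$. This is a Lipschitz function on the Riemann sphere. Its Dirichlet integral is at most $4\pi nB$, because $a/b$ takes each value at most $n$ times.

Let $E_\pm$ be the subset of the circle where $v=\pm B$. A closed arc between consecutive nodes lies in $E_+$ or in $E_-$, unless it contains $\infty$ or a zero of $ab(a^2-e^{2B}b^2)(b^2-e^{2B}a^2)$. So the complement of $E_+\cup E_-$ has length at most $\tau=14n/m$.

The trigonometric Remez inequality \cite[Theorem 5.1.2]{BE} states that a real trigonometric polynomial of degree $n$, bounded by $1$ outside a subset of $[-\pi,\pi)$ of measure $s\le\pi/2$, is bounded by $e^{4ns}$. Applied to $e^{2B}|a|_*^2$, it shows that $\{|a|_*>e^{-B}\}$ has length at least $c\min(1,B/n)\ge c/\log(m/n)$. This set is disjoint from $E_-$. As $m/n$ is large, $E_+$ has length at least $\sqrt\tau$. By symmetry, so does $E_-$.

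For $4\tau\le t\le\sqrt\tau$, let $\mu(t)$ be the measure of the pairs in $E_+\times E_-$ at distance at most $t$. Consider the density of $E_+$ in a moving arc of length $t$.
\begin{itemize}
\item If it equals $1/2$ somewhere, then $\mu(t)\ge(t/2)(t/4)$.
\item If it is always below $1/2$, integration over $E_+$ gives $\mu(t)\ge\sqrt\tau\,t/4$.
\item If it is always above $1/2$, integration over $E_-$ gives $\mu(t)\ge\sqrt\tau\,t/2$.
\end{itemize}
In all cases $\mu(t)\ge t^2/8$. By Dirichlet's principle and Douglas's formula for the energy of a harmonic function in the disc,
$$4\pi nB\ge c\iint\frac{|v(\zeta)-v(\zeta')|^2}{|\zeta-\zeta'|^2}|d\zeta||d\zeta'|\ge cB^2\int_{4\tau}^{\sqrt\tau}\frac{\mu(t)}{t^3}\,dt\ge cB^2\log\frac mn .$$
This is false for large $C_1$, which proves the claim.

If $\delta e^B>1/2$, use the zero algorithm. Otherwise return any $q$ consistent with the data. Put $a=(p+q)/2$ and $b=(p-q)/2$. We may assume that $0<\|b\|\le\|a\|$, changing the sign of $q$ if necessary. At every node $\min(|a|,|b|)\le\delta\max(|a|,|b|)$. At the node given by \eqref{e:node} for $a/\|a\|$ and $b/\|b\|$ we have $|b/a|\le e^B<1/\delta$, and therefore $|b/a|\le\delta$. It follows that $\|b\|\le\delta e^B\|a\|$, and so $\|p-q\|\le4\delta e^B\|p\|$.
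\end{proof}

\section{Complex polynomials}\label{s:complex}

We first record how a polynomial looks near a point. For $z\in\C$ let $\alpha=n\bar z/(1+|z|^2)$, so that $|\alpha|\le n/2$, and put
$$p_z(w)=p(z+w)\,e^{-\alpha w}(1+|z|^2)^{-n/2}.$$
The inequality $1+t\le e^t$, applied to $(1+|z+w|^2)/(1+|z|^2)$, gives
\begin{equation}\label{e:local}
|p_z(0)|=|p|_*(z),\qquad |p_z(w)|\le|p|_*(z+w)\,e^{n|w|^2/2}.
\end{equation}
If $|p|_*(z)=\|p\|$, the Schwarz lemma on $D(0,1/\sqrt n)$ gives $|p_z(w)-p_z(0)|\le3\sqrt n\,|w|\,\|p\|$. Hence
\begin{equation}\label{e:peak}
|p|_*(z)=\|p\|\quad\Longrightarrow\quad |p|_*\ge\|p\|/2\ \text{ on }D\big(z,\tfrac1{10\sqrt n}\big).
\end{equation}
In particular, $O(n)$ nodes give a bounded condition number when phases are available. Without phases this fails.

\begin{theorem}\label{t:lower}
For all $n$, $m$ and $\delta$, we have $\err_\C(n,m,\delta)\ge c\min\big(1,\ \delta e^{n^2/(8m)}\big)$.
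\end{theorem}

\begin{proof}
Let $\eta=e^{-n^2/(8m)}$. Since $\err_\C\ge\delta/3$, we may assume that $\eta\le1/2$. The band $\big|\log|x|\big|<n/(4m)$ covers at most a fraction $n/(4m)$ of the sphere. After a rotation it contains only $k\le n/4$ nodes $x_1,\dots,x_k$, and no node is $\infty$. Put $\ell=n-2k\ge n/2$ and
$$a(x)=\prod_{i=1}^k(x-x_i)(1-\bar x_ix),\qquad b(x)=x^\ell a(x).$$
Then $|b|_*(x)=|a|_*(1/\bar x)$, and $\min(|a|,|b|)\le\eta\max(|a|,|b|)$ at every node.

The function $|a|_*$ attains its maximum at a point $z$ with $|z|\le1$. At $x=(1-\frac1{10n})z$ we have $|a|_*\ge\|a\|/2$ by \eqref{e:peak}, and $|b|_*\le e^{-1/20}|a|_*$. At $1/\bar x$ the roles of $a$ and $b$ are exchanged. Hence
$$\|\lambda a+\mu b\|\ge\max(|\lambda|,|\mu|)\,\|a\|/50\qquad(\lambda,\mu\in\C).$$
Let $\theta=\min(1,\delta/\eta)$, $p=a+b$ and $q=a+e^{i\theta}b$. Then $\dist(p,q)\ge c\theta\|a\|$. At each node either $p=q=0$, or $\big|\log|q/p|\big|\le\theta\eta/(1-\eta)\le2\delta$. Now apply \eqref{e:pair}.
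\end{proof}

Our main result is that this obstruction is, up to constants, the only one.

\begin{theorem}\label{t:main}
If $m\ge Cn\log2n$, then $\err_\C(n,m,\delta)\le C\delta e^{Cn^2/m}$ for all $\delta$. The bound is attained with explicit nodes, independent of $\delta$, by an algorithm whose cost is polynomial in $m$ and $\log(2/\delta)$.
\end{theorem}

The nodes need some care. The function $e^{2\pi z/h}$ is positive on the whole lattice $h\mathbb Z[i]$, so a lattice can miss a rapidly rotating phase. This phenomenon, and the use of small clusters of nodes against it, are known in Gabor phase retrieval \cite{AW,GLR}. We use one family of clusters for each dyadic speed of rotation.

We will choose absolute constants $A\ge100$, $\gamma\le1/A$ and $L\ge2\sqrt A$, in this order. Let $0<h\le\gamma/\sqrt n$. For each integer $j\ge0$ with $2^{-j}Ln\ge\sqrt n$, put
$$\beta_j=2^{-j}Ln,\qquad h_j=\min\big(2^{j/4}h,\ \gamma/\sqrt n\big),\qquad \rho_j=h_j+10/\beta_j .$$
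The intervals $[\beta_j/2,\beta_j]$ cover $[\sqrt n,Ln]$. Let $Y$ consist of the points
$$g+k/\beta_j,\quad g+ik/\beta_j\qquad\Big(g\in h_j\big(\mathbb Z[i]+\tfrac{1+i}2\big),\ |g|\le4,\ k=0,\dots,10\Big)$$
for all these $j$. Then $0\notin Y$. Our set of nodes is $X=Y\cup\{1/y:y\in Y\}$, and
\begin{equation}\label{e:count}
|X|\le C\sum_jh_j^{-2}\le C\big(h^{-2}+n\log2n\big).
\end{equation}

We cover the sphere by the two charts $x$ and $1/x$. In the second chart $p$ is represented by $p^\#(x)=x^np(1/x)$, and $|p^\#|_*(x)=|p|_*(1/x)$. Call a pair of nonzero polynomials $f,p\in\C_n[x]$ \emph{admissible} if $\re(f\bar p)\ge0$ at every point of $Y$ at distance more than $h$ from the zeros of $fp$, and the same holds for $f^\#,p^\#$. This notion is symmetric in $f$ and $p$, and in the two charts. We write
$$S=f/p,\qquad \xi=S'/S .$$

\begin{theorem}\label{t:harnack}
If $f,p$ is admissible and $|p|_*(z_0)\ge\|p\|/4$, then
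$$\|f\|\le Ce^{Cn^2h^2}\,|S(z_0)|\,\|p\|.$$
\end{theorem}

The proof needs three lemmas. The first says what the nodes detect.

\begin{lemma}\label{l:detect}
Let $f,p$ be admissible and $|w|\le3$.
\begin{enumerate}
\item[(a)] If $fp$ has no zeros in $D(w,2h)$ and $|\xi|\le1/(2h)$ on $D(w,h)$, then $|\operatorname{Arg}S(w)|<\pi-1$.
\item[(b)] If $fp$ has no zeros in $D(w,2\rho_j)$, then there is no $\xi_0\in\C$ such that $\beta_j/2\le|\xi_0|\le\beta_j$ and $|\xi-\xi_0|\le\beta_j/100$ on $D(w,\rho_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The disc $D(w,h)$ contains a node, and $\re S\ge0$ there. So $|\operatorname{Arg}S(w)|\le\pi/2+1/2<\pi-1$.

(b) The disc $D(w,\rho_j)$ contains a whole cluster of level $j$, and $\re S\ge0$ on it. Suppose that $\xi_0$ exists, and choose $u\in\{1,i\}$ with $|\im(u\xi_0)|\ge|\xi_0|/\sqrt2$. Along the points $g+uk/\beta_j$, a continuous argument of $S$ makes ten steps of the same sign, each of size between $0.34$ and $1.01$. Such steps cannot leave an interval $[-\pi/2,\pi/2]+2\pi l$ for another one. But their total size exceeds $\pi$.
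\end{proof}

The second lemma collects standard consequences of Jensen's formula.

\begin{lemma}\label{l:jensen}
Let $G$ be entire with $G(0)\ne0$.
\begin{enumerate}
\item[(a)] If $|G|\le e^k|G(0)|$ on $D(0,8r)$, then $G$ has at most $2k$ zeros in $D(0,4r)$. The mean of $|G'/G|$ over any disc of radius $s$ contained in $D(0,2r)$ is at most $Ck/s$.
\item[(b)] If $G$ has at most $n$ zeros and $|G(w)|\le M|G(0)|e^{Mn|w|^2}$ for all $w$, then $\sum_{G(a)=0}1/|a|\le2Me^Mn$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The count is Jensen's formula. Let $B$ be the Blaschke product of $G$ in $D(0,4r)$. The harmonic function $k+\log|G(0)|-\log|G/B|$ is nonnegative there and at most $k$ at $0$. So its gradient on $D(0,2r)$ is at most $Ck/r$. On this disc, therefore, $|G'/G|\le Ck/r+\sum_a|w-a|^{-1}$, with at most $2k$ terms. Each term has mean at most $2/s$.

(b) Order the zeros by modulus. Jensen's formula gives $(t/|a_j|)^j\le Me^{Mnt^2}$ for all $t>0$. With $t=\sqrt{j/n}$ we get $1/|a_j|\le Me^M\sqrt{n/j}$. Sum over $j\le n$.
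\end{proof}

The third lemma shows that $f$ behaves regularly near any point where $p$ is large, however small $f$ is there.

\begin{lemma}\label{l:growth}
The constants $A$ and $\gamma$ can be chosen so that the following holds for every $L\ge2\sqrt A$, with $C$ independent of $L$. If $f,p$ is admissible, $|z|\le2$ and $|p|_*(z)\ge\|p\|/4$, then
$$|f_z(w)|\le C|f_z(0)|\,e^{An|w|^2/2}\qquad(w\in\C).$$
\end{lemma}

\begin{proof}
Write $F=f_z$ and $P=p_z$. By \eqref{e:local}, $|P(w)|\le4|P(0)|e^{n|w|^2/2}$. The function $|F(w)|e^{-An|w|^2/2}$ attains its maximum $M>0$ at some $w_0$. Put $R=|w_0|$. We must show that $M\le C|F(0)|$.

\emph{Step 1: $R\le2/\sqrt A$.} Since $\deg f\le n$ and $|\alpha|\le n/2$,
$$|F(w_0)|\le2^ne^{3nR/4}\max_{|w|=R/2}|F|\le2^ne^{3nR/4}e^{-3AnR^2/8}|F(w_0)|.$$
Thus $3AR^2/8\le\log2+3R/4$, which gives the bound.

\emph{Step 2: $R<1/\sqrt n$ if $A$ is large.} In this step $c$ and $C$ do not depend on $A$. Suppose that $k=nR^2\ge1$, and put
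$$r=R/\sqrt A,\qquad \xi_0=An\bar w_0,\qquad G(\zeta)=e^{-\xi_0\zeta}F(w_0+\zeta)/F(w_0).$$
By maximality, $|G(\zeta)|\le e^{An|\zeta|^2/2}$, which is at most $e^{32k}$ on $D(0,8r)$. Also $|P|\le e^{34k}|P(0)|$ on $D(0,8R)$, and
$$\xi(z+w_0+\zeta)-\xi_0=\frac{G'}{G}(\zeta)-\frac{P'}{P}(w_0+\zeta).$$
By Lemma~\ref{l:jensen}(a), the disc $D=D(z+w_0,r)\subset D(0,3)$ contains at most $Ck$ zeros of $fp$, and the mean of $|\xi-\xi_0|$ over $D$ is at most $Ck/r=C|\xi_0|/\sqrt A$.

By Step 1, $A\sqrt n\le|\xi_0|\le Ln$. Choose $j$ with $\beta_j/2\le|\xi_0|\le\beta_j$. Then $\rho_j\le11/(A\sqrt n)$, so $(r/\rho_j)^2\ge Ak/121$. For large $A$, the disc $D$ contains at least $c(r/\rho_j)^2\ge cAk$ disjoint discs of radius $2\rho_j$, and at least half of them are free of zeros of $fp$. The zero-free ones cover a fixed fraction of $D$. So on one of them the mean of $|\xi-\xi_0|$ is at most $C|\xi_0|/\sqrt A$. As $\xi$ is holomorphic on that disc, the mean value inequality gives $|\xi-\xi_0|\le C\beta_j/\sqrt A$ on the concentric disc of radius $\rho_j$. For large $A$ this contradicts Lemma~\ref{l:detect}(b). Fix such an $A$.

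\emph{Step 3: $M\le C|F(0)|$ if $\gamma$ is small.} Otherwise there is a sequence of examples, with varying $n$ and $L$, in which $h\sqrt n\to0$ and $|F(0)|/M\to0$. Along a subsequence, the functions $F(\zeta/\sqrt n)/M$ and $P(\zeta/\sqrt n)/|P(0)|$ converge locally uniformly to entire functions $F_\infty$ and $P_\infty$. We have $F_\infty(0)=0$ and $|P_\infty(0)|=1$, and Step 2 gives $F_\infty\not\equiv0$.

Let $|\zeta|<1$ and $F_\infty(\zeta)P_\infty(\zeta)\ne0$. There is a node within $h$ of $z+\zeta/\sqrt n$, and eventually its distance from the zeros of $fp$ exceeds $h$. Since $F\bar P$ is a positive multiple of $f\bar p$, we get $\re(F_\infty\bar P_\infty)(\zeta)\ge0$. So near $0$ the nonconstant holomorphic function $F_\infty/P_\infty$ has nonnegative real part, yet it vanishes at $0$. This contradicts the open mapping theorem.
\end{proof}

The idea of the next proof is as follows. If $|S|$ changes by a large factor between two regular points, a residue identity forces $S$ to be nearly negative on a large set. Lemma~\ref{l:detect} shows that this set is small.

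\begin{proof}[Proof of Theorem~\ref{t:harnack}]
Let $z_1$ be a point of the sphere where $|f|_*=\|f\|$. Then $|S(z_1)|\ge\|f\|/\|p\|$. Lemma~\ref{l:growth} applies at $z_0$, and with $f$ and $p$ exchanged at $z_1$, in any chart in which the point has modulus at most $2$. In particular $S(z_0)$ and $S(z_1)$ are finite and nonzero. Put
$$B=\log|S(z_1)/S(z_0)|-\log100 .$$
We may assume that $B>0$, and it suffices to prove that $B\le C(1+n^2h^2)$. Let
$$V=\big\{v=-e^s:\ |\im s|\le1,\ \ 10|S(z_0)|\le|v|\le|S(z_1)|/10\big\}.$$
The parameter $s$ ranges over a rectangle of area $2B$.

\emph{Step 1: a weight.} In either chart, let $z_0,z_1$ also denote the coordinates of the two points. Put $\omega=\omega_0+\omega_1$, where $\omega_i(w)=1/|w-z_i|$ if $|z_i|\le2$, and $\omega_i=1$ otherwise. The mean of $\omega$ over any disc containing a point $a$ is at most $C\omega(a)$, so $\omega$ is a Muckenhoupt $A_1$ weight with an absolute constant. We claim that
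\begin{equation}\label{e:zeros}
\sum_{g(a)=0}\omega(a)\le C_2n\qquad\text{for } g=f,\quad g=p,\quad g=f-vp\ \ (v\in V),
\end{equation}
with $C_2$ independent of $L$. For $\omega_i=1$ there is nothing to prove. If $|z_i|\le2$, then by \eqref{e:local} and Lemma~\ref{l:growth} both $f_{z_i}$ and $p_{z_i}$ satisfy the hypothesis of Lemma~\ref{l:jensen}(b) with an absolute constant. So does $f_{z_i}-vp_{z_i}$, because at $0$ one of its two terms is at least ten times the other in modulus. This proves \eqref{e:zeros}. We now fix $L=\max(2\sqrt A,8C_2)$.

\emph{Step 2: residues.} Let $\Omega$ be the meromorphic differential on the sphere with simple poles at $z_1$ and $z_0$ only, with residues $1$ and $-1$. On the closed unit disc of either chart, $|\Omega|\le\omega\,|dw|$. Let $v\in V$ be a regular value of $S$. The residues of $v\Omega/(S-v)$ sum to zero, so
$$\sum_{S(w)=v}\frac{\Omega}{d\log S}(w)=\frac v{S(z_0)-v}-\frac v{S(z_1)-v}.$$
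The right side has modulus at least $10/11-1/9>1/2$. Hence
$$\frac12\le\sum_{\text{charts}}\ \sum_{|w|\le1,\ S(w)=v}\frac{\omega(w)}{|\xi(w)|}.$$
By \eqref{e:zeros}, the terms with $|\xi(w)|>Ln$ contribute at most $2C_2/L\le1/4$. We discard them and integrate over $s$. The map $w\mapsto s=\log(-S(w))$ has Jacobian $|\xi|^2$, so
\begin{equation}\label{e:area}
\frac B2\le\sum_{\text{charts}}\int_U|\xi|\,\omega,\qquad U=\{|w|\le1:\ S(w)\in V,\ |\xi(w)|\le Ln\},
\end{equation}
where the integrals are taken with respect to area.

\emph{Step 3: $\xi$ is almost constant on most small discs.} Fix a chart, and let $a$ run over the zeros of $f$ and of $p$, with multiplicities. Then $\xi'(w)=\sum_a\pm(w-a)^{-2}$. For $\rho>0$, let $E(\rho)$ be the set of $w$ that satisfy at least one of the conditions
$$\min_a|w-a|\le2\rho,\qquad |\xi'(w)|>\frac1{20\rho^2},\qquad \sum_{|w-a|>2\rho}\frac{16\rho}{|w-a|^3}>\frac1{20\rho^2}.$$
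If $w\notin E(\rho)$, the last sum bounds $|\xi'-\xi'(w)|$ on $D(w,\rho)$. So $|\xi'|\le1/(10\rho^2)$ there, and
\begin{equation}\label{e:flat}
|\xi-\xi(w)|\le\frac1{10\rho}\quad\text{on }D(w,\rho).
\end{equation}
We claim that
\begin{equation}\label{e:small}
\int_{E(\rho)}\omega\le C\rho^2\sum_a\omega(a)\le Cn\rho^2 .
\end{equation}
For the first condition this is the $A_1$ property. For the third it follows from Markov's inequality, since summation over dyadic annuli gives $\int_{|w-a|>2\rho}\rho|w-a|^{-3}\omega\le C\omega(a)$. For the second we use the weighted weak type inequality \cite[Chapter 7]{Duo}: a Calder\'on--Zygmund operator $T$ satisfies
$$\int_{\{|T\psi|>t\}}\omega\le\frac Ct\int|\psi|\,\omega,$$
with $C$ depending only on $T$ and the $A_1$ constant of $\omega$. Take the kernel $(w-\zeta)^{-2}$ and $\psi=\sum_a\pm\mathbf 1_{D(a,\rho)}/(\pi\rho^2)$. By the mean value property, $T\psi=\xi'$ outside the discs $D(a,\rho)$. Moreover $\int|\psi|\omega\le C\sum_a\omega(a)$. This proves \eqref{e:small}.

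\emph{Step 4: conclusion.} Let $w\in U$, so that $|\operatorname{Arg}S(w)|\ge\pi-1$. If $|\xi(w)|\le1/(4h)$, then \eqref{e:flat} and Lemma~\ref{l:detect}(a) force $w\in E(h)$. Otherwise $\sqrt n\le1/(4h)<|\xi(w)|\le Ln$, so $\beta_j/2\le|\xi(w)|\le\beta_j$ for some $j$. Since $1/(10\rho_j)\le\beta_j/100$, \eqref{e:flat} and Lemma~\ref{l:detect}(b) force $w\in E(\rho_j)$. For such $j$ we have $\rho_j\le h_j+40h\le41\cdot2^{j/4}h$. By \eqref{e:small},
$$\int_U|\xi|\,\omega\le\frac{Cnh^2}{h}+C\sum_{j\ge0}2^{-j}Ln\cdot n2^{j/2}h^2\le C(nh+n^2h^2).$$
Together with \eqref{e:area}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:count}, we can take $h=C/\sqrt m\le\gamma/\sqrt n$ with $|X|\le m$. For $\delta>1/4$ use the zero algorithm, so let $\delta\le1/4$. For later use, we only assume that the data $y_x$ are given on a set $X'\subset X$ which, in each chart, contains all points of $Y$ at distance more than $h$ from the zeros of $p$ (respectively $p^\#$).

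The algorithm picks $x_0\in X'$ maximizing $y_x(1+|x|^2)^{-n/2}$ and returns any $q\in\C_n[x]$ with
\begin{equation}\label{e:program}
q(x_0)=y_{x_0},\qquad |q(x)|\le e^{3\delta}y_x\quad(x\in X').
\end{equation}

\emph{Error.} In one of the charts $|p|_*$ attains its maximum in the closed unit disc. By \eqref{e:peak}, a node within $h$ of that point belongs to $X'$ and has $|p|_*\ge\|p\|/2$. Hence $|p|_*(x_0)\ge e^{-2\delta}\|p\|/2\ge\|p\|/4$. Let $\lambda=y_{x_0}/p(x_0)$, so that $\big|\log|\lambda|\big|\le\delta$. On $X'$ we have $|q|\le e^{5\delta}|\lambda p|$. Therefore $f=e^{5\delta}\lambda p-q$ and $\lambda p$ form an admissible pair, and their quotient at $x_0$ is $e^{5\delta}-1$. Theorem~\ref{t:harnack} gives $\|f\|\le C\delta e^{Cn^2h^2}\|p\|$, whence
\begin{equation}\label{e:final}
\dist(q,p)\le C\delta e^{Cn^2h^2}\|p\|.
\end{equation}

\emph{Cost.} Consider the polynomials $q$ with $q(x_0)=y_{x_0}$ that vanish wherever $y_x=0$. The vectors $(q(x)/y_x)_{y_x\ne0}$ form an affine space of dimension at most $n$, in which we compute orthonormal coordinates. The maximum norm is convex and $1$-Lipschitz on this space. Its minimum is at most $e^{2\delta}$, as $\lambda p$ shows, and so is attained at a vector of Euclidean length at most $2\sqrt m$. The ellipsoid method \cite[Section 3.2]{Nes} finds a point within $\delta$ of the minimal value in $O(n^2\log(m/\delta))$ iterations, each of polynomial cost. Any polynomial corresponding to that point satisfies \eqref{e:program}.
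\end{proof}

Theorems~\ref{t:lower} and~\ref{t:main} give the rate at which precision can be traded for evaluations.

\begin{corollary}
Let $C\delta\le\varepsilon\le c$ and $\log(\varepsilon/\delta)\le n/\log2n$. The least number of nonadaptive evaluations with noise $\delta$ that recover all of $\C_n[x]$ with error $\varepsilon$ is
$$\Theta\big(n^2/\log(\varepsilon/\delta)\big),$$
whether or not the algorithm is required to run in polynomial time.
\end{corollary}

\begin{remark}
Theorem~\ref{t:main} also holds for polynomials of degree at most $n/16$ in the Fock norm $\max_x|p(x)|e^{-n|x|^2/2}$. Indeed, the maximum is then attained in $D(0,1/4)$, and \eqref{e:local} holds for this weight with $\alpha=n\bar z$. Choose $x_0$ among the nodes with $|x|<1/2$, and restrict the degree of $q$ in \eqref{e:program}. Then Lemma~\ref{l:growth} is needed only in the first chart, at points where $|\alpha|\le n/2$, and the proofs are unchanged. By the Bargmann transform, $O(d^2)$ spectrogram samples with relative noise $\delta$ thus recover every combination of the first $d$ Hermite functions with relative error $C\delta$, measured in the supremum norm of its Gabor transform.
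\end{remark}

The polynomials in Theorem~\ref{t:lower} were built after the nodes had been fixed, so it is natural to ask whether adaption helps. It does, by almost a factor of $n$. The proof locates the zeros by subdivision and Graeffe's transformation, both classical tools of root finding \cite{Pan}.

\begin{theorem}\label{t:adapt}
For $\delta\le1/10$ there is an adaptive solution for $\C_n[x]$ with error at most $C\delta$ that uses at most $Cn\log(2n)\log(n/\delta)$ evaluations with noise $\delta$. Its cost, including the choice of nodes, is polynomial in $n$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
Take $h=\gamma/n$. By \eqref{e:final}, it suffices to compute $|p|$ with noise $2\delta$ at all points of $Y$ at distance more than $h$ from the zeros of $p$, and to do the same for $p^\#$. We describe the procedure for $p$. For $p^\#$ we rotate any circle of nodes that would contain $0$.

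\emph{Counting zeros.} Consider a square with center $o$ and side $r$. Let $\nu(t)$ be the number of zeros of $p$ in $D(o,t)$, and suppose that an integer $k\ge\nu(8r)$ is known. Put $M=\lceil\log_2n\rceil+20$. For $t=r$ and $t=4r$, use $M(k+1)$ noisy values $y(\cdot)$ to compute
$$\Pi(t)=\max_{\zeta^{k+1}=1}\ \prod_{w^M=\zeta t^M}y(o+w).$$
If $p=\lambda\prod_a(x-a)$, the exact product equals $|\lambda|^M\prod_a|\zeta t^M-(a-o)^M|$. The factors with $|a-o|>2t$ can be replaced by $|a-o|^M$, at the cost of a total factor between $1/e$ and $e$. The other factors form a polynomial in $\zeta$ of degree $\nu(2t)\le k$, with Mahler measure $\prod\max(t,|a-o|)^M$. Its maximum over the $(k+1)$-th roots of unity is at least the Euclidean norm of its coefficients, hence at least the Mahler measure. It is also at most $2^{\nu(2t)}$ times that measure. So, with $I(t)=\sum_a\log_2\max(t,|a-o|)$,
$$-\frac14<\frac{\log_2\Pi(t)}M-\log_2|\lambda|-I(t)<\frac{\nu(2t)}M+\frac14 .$$
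Moreover $\nu(r)+\nu(2r)\le I(4r)-I(r)\le2\nu(4r)$. Therefore the integer $\hat k$ nearest to $M^{-1}\log_2(\Pi(4r)/\Pi(r))$ satisfies
$$\nu(r)\le\hat k\le3\nu(8r).$$
It can be found by comparisons with powers of two.

\emph{Subdivision.} Start with the square $[-16,16]^2\supset Y$ and $k=n$. Treat each square as follows.
\begin{itemize}
\item If $\hat k>0$ and $9r>h$, split it into $32^2$ equal squares and pass the bound $\hat k$ to each. This is valid because $D(o',r/4)\subset D(o,r)$ for each new center $o'$.
\item If $\hat k>0$ and $9r\le h$, discard it. All its points are within $h$ of a zero.
\item If $\hat k=0$, evaluate $|p|$ at $T=\lceil C\log(n/\delta)\rceil$ equally spaced points of the circle $|x-o|=0.85r$.
\end{itemize}
In the last case $p$ has no zeros in $D(o,r)$, and we compute $\log|p|$ in the square by applying the trapezoidal rule to Poisson's formula. For $\log|p/p(o)|$, the integrand extends holomorphically in the angle to a strip of fixed width, where it is bounded by $Cn$. So the quadrature error is at most $Cne^{-cT}$. The weights are positive with sum $1+O(e^{-cT})$. We normalize them to sum $1$, so that they reproduce constants and do not amplify the noise. This gives $\log|p|$ within $3\delta/2$. The ratios of the sampled values are at most $C^n$, so the logarithms and exponentials involved can be approximated in polynomial time with a further error of $\delta/2$.

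\emph{Number of evaluations.} At each level, a zero lies in $D(o,8r)$ for a bounded number of squares, so $\sum\hat k\le Cn$. The squares of the next level therefore have $\sum(k+1)\le Cn$ and use at most $Cn(M+T)$ evaluations. There are $O(\log2n)$ levels.
\end{proof}

\section{Summary and further work}\label{s:end}

We have determined, up to constants in the exponent, how the condition number of nonadaptive phaseless interpolation depends on the number of nodes. A bounded condition number takes $\Theta(n^2)$ nodes in the complex case and $e^{\Theta(n)}$ nodes in the real case. In the complex case, polynomial time changes the number of nodes by at most a constant factor in the range considered, and adaption makes it nearly linear.

Several questions remain. Theorem~\ref{t:main} does not cover $Cn\le m\le Cn\log n$, because Lemma~\ref{l:growth} uses order $n$ clusters at each level. The algorithm of Theorem~\ref{t:real} is a search, and we do not know whether it can be made polynomial in $m$. We also do not know whether $O(n)$ adaptive evaluations suffice at a fixed precision. Finally, our lower bounds rely on noise and say nothing about the question of \cite{PS} for exact data.

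\end{document}
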